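# Which Networks Can Hide the Source of a Gossip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych measure the source anonymity of a gossip protocol by its differential privacy $\varepsilon$ against $f$ curious nodes. They prove that $\varepsilon\ge\ln(f-1)$ on every graph, that $\varepsilon=\infty$ when the vertex connectivity is at most $f$, and that dense near-Ramanujan graphs allow $\varepsilon=\ln f+O(1)$. We ask for the best $\varepsilon$ that a given graph allows over all protocols. We show that it is the logarithm of a combinatorial parameter, the *tracing number*, defined by iterated vertex separators. The characterization holds on every graph of connectivity at least $2f$, up to an additive $O(\log\log n)$ in $\varepsilon$ and a polylogarithmic factor in $f$. The upper bound is attained by a reversible random walk whose steps are paths of the graph. Two consequences follow. Connectivity is not sufficient: on some $d$-regular $d$-connected graphs, $f=o(d)=n^{o(1)}$ curious nodes force $\varepsilon\ge(1-o(1))\ln n$. Expansion is not necessary: every connected vertex-transitive graph of degree at least $f\,\mathrm{polylog}\,n$ allows $\varepsilon=\ln f+O(\log\log n)$.

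## 1 Introduction

In a gossip protocol, one node holds a message, and informed nodes relay it until everyone has it. An adversary who reads the logs of $f$ *curious* nodes wants to learn where it started. Guerraoui et al. [12] use differential privacy to quantify this threat on general graphs. Their negative result concerns graphs with a small vertex cut, and their positive results concern regular expanders.

Many networks belong to neither class. A hierarchical or ring-like network can be hard to disconnect and still expand poorly. If a standard protocol exposes the source on such a network, we do not know whether to blame the protocol or the network. This leads to the following question.

> *Given a graph, how well can its best gossip protocol hide the source, and which feature of the graph decides this?*

We answer it for the worst-case adversary of [12]. Write $\varepsilon^*(G,f)$ for the optimal privacy level on an $n$-node graph $G$, and put $\ell=\lceil\log_2n\rceil+100$.

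### 1.1 Main results

We define the tracing number $Z_k(G)$ in Section 3. Informally, it is the expected number of sources that an investigator can locate by following the gossip backwards through a sequence of separators, while inspecting only $k$ random nodes of each.

**Privacy limits.** On every graph, if $f\ge4\ell^3k$, then
$$\varepsilon^*(G,f)\ \ge\ \ln Z_k(G)-O(\log\log n)$$
(Theorem 4). This covers protocols that branch, delay messages, or use hidden shared state.

**Privacy guarantees.** On every graph of connectivity $\kappa>f$, if $k=f\ell^{31}$, then
$$\varepsilon^*(G,f)\ \le\ \ln Z_k(G)+\ln\frac{\kappa}{\kappa-f}+O(\log\log n)$$
(Theorem 5). The protocol moves a single token and uses no cryptography. Curious nodes may read all of its routing information.

**Connectivity and expansion.** Some $d$-regular $d$-connected graphs force $\varepsilon^*$ to be at least roughly $\ln f\cdot\log_dn$, although $f<d$ (Corollary 7). In contrast, vertex-transitive graphs of sufficiently large degree nearly attain the universal bound $\ln(f-1)$, however poorly they expand (Corollary 9). The simple random walk can be far from optimal on them.

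### 1.2 Technical challenges & proof techniques

For the lower bound, we use the fact that pure differential privacy against every fixed curious set implies privacy against an investigator who chooses nodes adaptively after the execution. The difficulty is that the relevant separators *leak*: each separated region may have a few exits of its own, too many in total to watch. A protocol may use these exits almost always. We compare pairs of sources and cancel the probability that one avoids its leaks against the same probability for the other.

For the upper bound, we must turn the absence of a good attack into a protocol. The argument runs over $\log n$ scales, so a constant-factor loss at each scale would be fatal. It has two steps.

**Step I: Reduction to an electrical condition.** We consider random walks on weighted collections of paths. Such a walk is private if the paths through any one node carry only a small part of the capacity of any set.

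**Step II: Packing or separating at every scale.** At each scale, linear programming duality either groups a source with others along lightly loaded paths, or places it behind a leaky separator. A scale of the first kind saves the protocol a factor of two. A scale of the second kind gains the attack a factor of two. All other per-scale losses are absorbed by the ratio $k/f$, so they do not compound.

### 1.3 Related work

**Anonymity of gossiping.** Bellet, Guerraoui and Hendrikx [2] introduced differential privacy for gossip sources and treated complete graphs. The closest work is [12], whose model we adopt. To our knowledge, its two impossibility bounds and its guarantees for expanders are the only earlier results on $\varepsilon^*$ for non-complete graphs. On dense near-Ramanujan graphs, its additive $O(1)$ is sharper than our general error term.

Jin, Huang and Dai [13] consider general graphs under a different adversary, who detects each transmission with a fixed probability. They express the privacy of a random walk through the probability of reaching another node undetected. The passage probabilities of [12] play a similar role, and our Step I uses this principle. Egger et al. [8] study an entropy measure for encrypted random walks on random regular graphs. Cryptographic anonymous broadcast on incomplete networks [1] lets uninformed nodes send messages, which gossip does not.

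**Borrowed ideas.** The tracing number is an iterated, robust relative of Chvátal's toughness [6]. Adaptive and static corruptions are compared in the cryptographic setting in [3]. Step II draws on fractional packings of connected sets [4], random classes of terminals [5], spiders [14], region growing [10], and balanced loads [9]. The electrical facts we use are standard [7, 15].

## 2 Preliminaries

### 2.1 Graph terminology

Let $G=(V,E)$ be a connected graph with $n$ nodes and vertex connectivity $\kappa$. For $A\subseteq V$, let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$. A function evaluated on a set denotes its sum over that set.

### 2.2 Gossip protocols and source anonymity

An execution is a sequence of rounds of messages along edges. A node other than the source may send only after a round in which it has received the gossip. Self-messages are allowed. A *protocol* assigns to each source $v$ a law $\mathbb P_v$ on executions under which all nodes are eventually informed almost surely.

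A set $F$ of curious nodes observes every message with an endpoint in $F$. It does not know the starting time, so it counts rounds from its first observation. Let $1\le f\le n-2$. A protocol is *$\varepsilon$-DP* if
$$\mathbb P_v(\sigma)\le e^\varepsilon\,\mathbb P_u(\sigma)$$
for every $F$ of size $f$, all $u,v\notin F$, and every event $\sigma$ determined by the observation of $F$. The inequality then holds for smaller sets $F$ too. Let $\varepsilon^*(G,f)$ be the infimum of $\varepsilon$ over all protocols.

**Theorem 1** ([12])**.** *If $f\ge2$, then $\varepsilon^*(G,f)\ge\ln(f-1)$. If moreover $\kappa\le f$, then $\varepsilon^*(G,f)=\infty$.*

## 3 Mathematical framework: the tracing number

**Definition 2 (Split).** Let $k\ge1$ be an integer. A *$k$-split* is a pair $(S,\mathcal C)$, where $S\subseteq V$ and $\mathcal C$ is a family of disjoint nonempty sets with $|\partial C\setminus S|\le k$ for all $C\in\mathcal C$. We call $S$ the *gate*, the sets $C$ the *regions*, and the nodes of $\partial C\setminus S$ the *leaks* of $C$.

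Regions may meet the gate and need not cover $V$. The *trivial split* has gate $V$ and all singletons as regions.

**Definition 3 (Tracing number).** A *plan* is a list $(S_1,\mathcal C_1),(S_2,\mathcal C_2),\dots$ of at most $\ell$ $k$-splits. A *trail* to $v$ consists of indices $i_1<\dots<i_t$ and regions $C_j\in\mathcal C_{i_j}$, all containing $v$, with $C_t=\{v\}$. With $C_0=V$ and $k/0=\infty$, its *weight* is
$$\prod_{j=1}^t\min\Big\{1,\frac{k}{|S_{i_j}\cap C_{j-1}|}\Big\}.$$
Let $w(v)$ be the largest weight of a trail to $v$, or $0$ if there is none. The *tracing number* $Z_k(G)$ is the maximum of $w(V)$ over all plans.

The $j$th factor is the chance of catching the exit from $C_j$ with $k$ random probes, once the source is known to lie in $C_{j-1}$. The number $Z_k(G)$ is nondecreasing in $k$ and at most $n$. The trivial split gives $Z_k(G)\ge\min\{k,n\}$, which corresponds to the first bound of Theorem 1.

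## 4 Fundamental limits: lower bound on $\varepsilon$

### 4.1 Warm-up

In $K_{d,n-d}$, make $f\le d$ random nodes of the side of size $d$ curious. A source $v$ on the other side is the first to contact them with probability at least $f/d$. These $n-d$ events are disjoint under any fixed source, so $e^\varepsilon\ge(n-d)f/d$. If the nodes of that side are replaced by whole subgraphs, the same attack identifies a subgraph and can be repeated inside it. A plan organizes this repetition.

### 4.2 Universal lower bound

**Theorem 4.** *If $4\ell^3k\le f\le n-2$, then*
$$\varepsilon^*(G,f)\ge\ln Z_k(G)-\ln(5\ell^2).$$

*Proof sketch.* The investigator finds the earliest message received by a probed node. It then probes a sample of every gate inside every region containing the sender, and repeats. If the source $v$ avoids its leaks, this finds $v$ with probability about $w(v)$. We compare with a source $u$ that is no more likely to avoid its own leaks, and we probe those leaks as well. The complete proof is in Appendix A.

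## 5 Privacy guarantees: upper bound on $\varepsilon$

### 5.1 Overlay walks

An *overlay* consists of finitely many *links* and a *ground conductance* $c_0(a)\ge0$ for each node $a$. A link is a path $\gamma$ of $G$ with distinct ends and a conductance $c(\gamma)>0$. Put $\Gamma=c_0(V)$.

In the *overlay walk*, the first holder of the gossip is the source. The holder $a$ chooses either a link with an end at $a$ or the ground, with probability proportional to conductance.

- If it chooses a link, the gossip is relayed along it, and the other end becomes the holder.
- If it chooses the ground, it draws the next holder $b$ with probability $c_0(b)/\Gamma$. The gossip is relayed along a uniformly chosen one of $\kappa$ fixed internally disjoint $a$–$b$ paths, or by a self-message if $b=a$.

A message carries only the gossip and the current path.

### 5.2 General upper bound

**Theorem 5.** *Let $1\le f<\kappa$ and $k=f\ell^{31}$. Some overlay walk on $G$ is $\varepsilon$-DP with*
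$$\varepsilon\le\ln Z_k(G)+\ln\frac{\kappa}{\kappa-f}+26\ln\ell .$$
*This holds even if curious nodes read the paths carried by the messages.*

Since $Z_k$ is monotone and bounded, the different values of $k$ in Theorems 4 and 5 matter little on average.

**Corollary 6.** *For every graph, summing over the powers of two $f\le\kappa/2$,*
$$\sum_f\big|\varepsilon^*(G,f)-\ln Z_f(G)\big|=O(\log n\log\log n).$$
*In particular, the average error is $O(\log\log n)$ when $\kappa=n^{\Omega(1)}$.*

## 6 Proof sketch for Theorem 5

The complete proof is in Appendix B.

### 6.1 Step I: reduction to an electrical condition

If the walk from $u$ makes $v$ the holder before meeting a curious node, the adversary sees exactly what it would see with source $v$. We bound the probability of this event by passing through the ground. A capacity condition, which we call *safety*, ensures that every honest node reaches the ground undetected with probability at least $1/2$. By time reversal, the walk then gets from the ground to $v$ undetected with probability roughly $1/\Gamma$. It remains to build a safe overlay with $\Gamma$ close to $Z_k(G)$.

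### 6.2 Step II: packing or separating at every scale

Consider $N$ sources whose first hops have congestion $D$, and divide them randomly into $D$ classes. For each $j\le\log_2(N/D)$, we try to cover each class fractionally by connected sets holding $2^j$ of its members, using every other node rarely.

Each successful scale lets us halve the ground conductance of a source. If a typical source fails at $\beta$ scales, the total ground conductance is about $D2^\beta$. At the failed scales, the dual solutions round to splits. Together these splits form a plan of value $D2^\beta/\mathrm{polylog}\,n$.

## 7 Connectivity and expansion vs. anonymity

Proofs for this section are in Appendix C. For $d\ge3$ and $h\ge1$, take the rooted tree whose leaves all have depth $h$ and whose other nodes have degree $d$. Let $G_{d,h}$ consist of $d$ disjoint copies of this tree, with the $d$ copies of each leaf joined into a clique.

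**Corollary 7.** *The graph $G_{d,h}$ is $d$-regular and $d$-connected. If $16\ell^3\le f<d$, then*
$$\varepsilon^*(G_{d,h},f)\ge\log_d(n/2)\cdot\ln\frac{f}{16\ell^3}-\ln(5\ell^2).$$

To recognize graphs with nearly optimal anonymity, it is enough to examine single splits. Let $\theta_m(G)$ be the least $\theta\ge1$ such that every $m$-split satisfies
$$\sum_{C\in\mathcal C}\min\{|C|,m\}\le\theta\,(|S|+m).$$

**Proposition 8.** *Let $m\le n$. Then $Z_m(G)\ge m\,\theta_m(G)$. If $m\ge4\ell^2\theta_m(G)\,k$, then $Z_k(G)\le3m\,\theta_m(G)$.*

**Corollary 9.** *If $G$ is connected and vertex-transitive of degree $d\ge f\ell^{35}$, then $\varepsilon^*(G,f)\le\ln f+61\ln\ell$.*

The choice of protocol matters here. Replace each node of a cycle of even length $L$ by $d/2$ independent nodes, and join consecutive layers completely. Put one curious node in each of two opposite layers, and start a simple random walk at an honest node of one of them. Each excursion reaches the opposite layer with probability $2/L$, and each return hits the nearby curious node with probability $2/d$. The distant curious node is therefore contacted first with probability at most $d/L$. By symmetry, the walk has $e^\varepsilon\ge L/d-1=2n/d^2-1$.

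| Graph | Protocol | Privacy $\varepsilon$ |
|---|---|---|
| Any connected vertex-transitive graph | Overlay walk | $\ln f+O(\log\log n)=O(\sqrt{\log n})$ |
| The layered cycle above | Simple random walk | $\ge(1-o(1))\ln n$ |
| $G_{d,h}$, of connectivity $d$ | Every protocol | $\ge(1-o(1))\ln n$ |

*Table 1. Regular graphs with $\log d=\Theta(\sqrt{\log n})$ and $f=\lfloor d/\ell^{35}\rfloor$.*

## 8 Summary & future directions

Up to the stated losses, the only obstacle to source anonymity against a worst-case adversary is a sequence of leaky separators, and reversible walks on paths are as private as any gossip protocol.

The result is asymptotic, and we have not optimized the exponents. It gives no useful characterization on bounded-degree graphs, where $Z_k=n$ as soon as $k$ reaches the maximum degree. Our protocol is built from full knowledge of $G$, and we claim no bound on its construction time or dissemination time. Removing these limitations, and finding the analogous parameter for randomly placed curious nodes, are natural next steps.

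## A Fundamental limits: proof of Theorem 4

Fix an $\varepsilon$-DP protocol with $\varepsilon<\infty$, and a plan with $w(V)=Z=Z_k(G)$. We may assume $Z\ge2\ell$.

Order messages by round, breaking ties by a fixed order on pairs of nodes. If the source lies in $A\ne V$, the *exit from $A$* is the first message whose recipient is outside $A$. Every message up to and including the exit has its sender in $A$.

**(i) Choosing pairs of sources.** Call a region $C$ *heavy* if $w(C)>Z/(2\ell)$, and *light* otherwise. Count $V$ as heavy. There are at most $2\ell^2$ heavy sets, and singletons are light.

For each $v$ with $w(v)>0$, fix a best trail $C_1,\dots,C_t$, with the following notation.

- $B(v)$ is the union of the leaks of its regions. Thus $|B(v)|\le\ell k$ and $v\notin B(v)$.
- $A_j=C_1\cap\dots\cap C_j$, and $L(v)=C_c$ is the first light region of the trail.
- $\Omega_v$ is the event that no message up to and including the exit from $A_c$ goes to $B(v)$. Put $q_v=\mathbb P_v(\Omega_v)$.

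By pigeonhole, there is a set $U$ of weight $Z'\ge Z/\ell$ whose regions $L(v)$ all come from one split. Each such region has weight at most $Z'/2$. Call $(u,v)\in U^2$ *admissible* if
$$L(u)\ne L(v),\qquad u\notin B(v),\qquad v\notin B(u),\qquad q_u\le q_v.$$
The first three conditions are symmetric and $w\le1$, so
$$\sum_{(u,v)\text{ admissible}}w(u)w(v)\ge\tfrac12Z'\big(Z'/2-2\ell k\big).\tag{1}$$

An admissible pair has $q_v>0$. Otherwise $q_u=q_v=0$, and the first message to $B(u)\cup B(v)$ almost surely comes from $L(u)$ under $\mathbb P_u$ and from $L(v)$ under $\mathbb P_v$. This contradicts $\varepsilon<\infty$.

**(ii) The investigator.** Let $C$ be $V$ or a region, and let $i$ be an index of the plan. Independently for each $(C,i)$, draw a uniform subset $\Pi(C,i)\subseteq S_i\cap C$ of size $\min\{k,|S_i\cap C|\}$. Put $\Pi(C)=\bigcup_i\Pi(C,i)$.

Fix $u\in U$ and a set $X$ of exempt nodes. The investigator starts with
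$$F_0=\Big(B(u)\cup\bigcup_{C\text{ heavy}}\Pi(C)\Big)\setminus X,$$
and fails if this set is empty. For $p=0,\dots,\ell$, it selects the first message to $F_p$ and calls its sender $a_p$. For $p<\ell$, it forms $F_{p+1}$ by adding $\Pi(C)\setminus X$ for every region $C\ni a_p$. Thus
$$|F_\ell|\le\ell k+2\ell^3k+\ell^3k\le f.$$

For admissible $(u,v)$, let $\mathcal T_{uv}$ be the event that the investigator with $X=\{u,v\}$ obtains $a_0\notin L(u)$ and $a_\ell=v$. Fix the samples. A sequence $(a_0,\dots,a_\ell)$ determines $F_\ell$, and the observation of that fixed set decides whether the sequence occurs. Summing the privacy inequality over sequences gives
$$\mathbb P_v(\mathcal T_{uv})\le e^\varepsilon\,\mathbb P_u(\mathcal T_{uv}).\tag{2}$$

**(iii) When $u$ is the source.** On $\mathcal T_{uv}$, the first message to $F_0\supseteq B(u)$ comes from outside $L(u)$, so $\Omega_u$ holds.

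Run the investigator with $X=\{u\}$ on the same execution. Unless $v$ receives one of the $\ell+1$ messages it selects, exempting $v$ does not change the selected messages. Hence $\mathcal T_{uv}$ holds for at most $\ell+2$ nodes $v$, and
$$\sum_v\mathbb P_u(\mathcal T_{uv})\le(\ell+2)\,q_u.\tag{3}$$
Here and below, $v$ ranges over the nodes for which $(u,v)$ is admissible.

**(iv) When $v$ is the source.** Fix an execution in $\Omega_v$. For $c\le j\le t$, let $b_j$ be the recipient of the exit from $A_j$, and put $H_v=\{b_c,\dots,b_t\}$. These exits come no later than the exit from $A_c$, so $b_j\notin B(v)$.

Let $m\le j$ be least with $b_j\notin C_m$. Then $b_j\in\partial C_m\cap C_{m-1}$, and hence $b_j\in S_{i_m}\cap C_{m-1}$. The exit from $A_j$ is also the exit from $A_m$, so $m$ determines $b_j$. Therefore, with probability at least $w(v)$ over the samples, every $b_j$ lies in its sample $\Pi(C_{m-1},i_m)$.

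Suppose this happens and $u\notin H_v$. Since $C_0,\dots,C_{c-1}$ are heavy, $b_c\in F_0$. Whenever $b_j\in F_p$, we have $a_p\in A_j\subseteq C_j$, so the next step adds $\Pi(C_j)\setminus X$. By induction, $b_j\in F_{j-c}$ for all $c\le j\le t$. In particular $a_0\in L(v)$, which is disjoint from $L(u)$, and $a_\ell\in A_t=\{v\}$. Averaging over the samples,
$$\mathbb E\,\mathbb P_v(\mathcal T_{uv})\ge w(v)\,q_v\,\mathbb P_v(u\notin H_v\mid\Omega_v).\tag{4}$$

**(v) Conclusion.** Combine (2)–(4), using $q_v\ge q_u$ and $q_v>0$. For every $u\in U$,
$$\sum_vw(v)\,\mathbb P_v(u\notin H_v\mid\Omega_v)\le(\ell+2)e^\varepsilon.$$
(If $q_u=0$, all terms on the left vanish.) Multiply by $w(u)$ and sum over $u$. By (1) and $|H_v|\le\ell$,
$$\tfrac12Z'\big(Z'/2-2\ell k\big)-\ell Z'\le(\ell+2)e^\varepsilon Z'.$$
Theorem 1 gives $\ell k+\ell\le f-1\le e^\varepsilon$. Hence $Z\le\ell Z'\le4\ell(\ell+3)e^\varepsilon\le5\ell^2e^\varepsilon$. ∎

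## B Privacy guarantees: proof of Theorem 5

Throughout this appendix, $r=f\ell^{20}$, $k=r\ell^{11}$ and $Z=Z_k(G)$. We use $\ell\ge100$ freely.

### B.1 Reduction to an electrical condition

For an overlay and $\psi:V\to\mathbb R$, define
$$\mathcal E(\psi)=\sum_{\gamma\text{ with ends }a,b}c(\gamma)\big(\psi(a)-\psi(b)\big)^2+\sum_ac_0(a)\psi(a)^2,$$
$$\operatorname{cap}(A)=\inf\{\mathcal E(\psi):\psi\ge1\text{ on }A\}.$$
For $a\ne x$, let $\nu_x(a)$ be the total conductance of the links that have an end at $a$ and contain $x$. Put $\nu_x(x)=0$. The overlay is *safe* if
$$\nu_x(A)\le\frac{\ell^{18}}{r}\operatorname{cap}(A)\qquad\text{for all }x\in V,\ A\subseteq V.$$
It *serves* $v$ if $\operatorname{cap}(\{v\})\ge\ell^{-9}$. When overlays are added, $\nu_x$ is additive and capacity is superadditive. So a sum of safe overlays is safe, and it serves every node served by a summand.

**Lemma 10.** *If a safe overlay serves every node and $\Gamma\le n$, then its walk is $\varepsilon$-DP with $e^\varepsilon\le4\ell^9\,\Gamma\,\kappa/(\kappa-f)$.*

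*Proof.* View the ground as an extra state $o$. The walk is then the reversible chain of an electrical network on $V\cup\{o\}$. Every node has positive capacity, so the chain is irreducible and informs everyone. Fix $F$ and distinct $u,v\notin F$. Call a path *clean* if it avoids $F$.

**(i) Reaching the ground.** Let $g$ be the voltage of a unit current from $u$ to $o$, with $g(o)=0$. We use the following standard facts [15, Chapter 2].

- We have $0\le g\le g(u)=1/\operatorname{cap}(\{u\})\le\ell^9$.
- The bilinear form of $\mathcal E$ satisfies $\mathcal E(g,\psi)=\psi(u)$.
- Before hitting $o$, the walk from $u$ leaves $a$ along a given incident link $\gamma$ an expected $g(a)c(\gamma)$ times.

For $\tau>0$, we have $\mathcal E(\min\{g,\tau\})\le\mathcal E(g,\min\{g,\tau\})\le\tau$. Also $\mathcal E(1)=\Gamma\le n$. Therefore $\operatorname{cap}(\{g\ge\tau\})\le\min\{n,1/\tau\}$.

The first unclean link is entered from a node outside $F$. So the probability of using an unclean link before reaching $o$ is at most
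$$\sum_{x\in F}\sum_ag(a)\nu_x(a)=\sum_{x\in F}\int_0^{\ell^9}\nu_x(\{g\ge\tau\})\,d\tau\le\frac{f\ell^{18}}r\big(1+\ln(n\ell^9)\big)\le\frac12.$$

**(ii) Leaving the ground.** Let $c(v)$ be the total conductance at $v$. Let $p$ be the probability that the walk from $v$ hits $o$ before returning to $v$, and let $p'$ be the probability that it does so along clean links. Then $c(v)p=\operatorname{cap}(\{v\})$.

The part of the walk between its last visit to $v$ and its first visit to $o$ is clean with probability $p'/p$. By (i) applied to $v$, this is at least $1/2$. By reversibility, the walk from $o$ reaches $v$ along clean links, before returning to $o$, with probability $c(v)p'/\Gamma\ge1/(2\ell^9\Gamma)$.

**(iii) Restarting at $v$.** Between two honest nodes, the path that implements a passage through $o$ is clean with probability at least $1-f/\kappa$. So with probability at least $(1-f/\kappa)/(4\ell^9\Gamma)$, the walk from $u$ makes $v$ the holder before $F$ observes anything. Conditionally on this, the strong Markov property shows that the observation, including the carried paths, has the same law as under source $v$. The claim follows. ∎

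### B.2 Balancing the first hop

At most $Z$ nodes have degree less than $k$, because their singletons form a $k$-split with an empty gate.

For every other node $a$, choose numbers $\phi(a,x)\in[0,1]$, supported on the neighbors $x$ of $a$, with $\phi(a,V)=k$. Set $\phi(a,\cdot)=0$ for the low-degree nodes. Choose $\phi$ to minimize $\sum_x\lambda(x)^2$, where $\lambda(x)=\phi(V,x)\le n$. Define the bands
$$X_k=\{\lambda\le k\},\qquad X_D=\{D/2<\lambda\le D\}\quad(D=2k,4k,\dots).$$
At most $\ell$ bands are nonempty. Give each node $a$ of degree at least $k$ a *type* $D$ with $\phi(a,X_D)\ge k/\ell$. Every type that occurs satisfies $D\le2n$.

The *base split* of type $D$ has gate $\Sigma$, and its regions are the singletons of a set $Y$.

- If $D=k$, take $\Sigma=Y=V$.
- If $D>k$, take $\Sigma=\{\lambda>D/2\}$ and $Y=\{b:\phi(b,\Sigma)>0\}$.

The second is also a $k$-split. Indeed, for $b\in Y$, minimality forces $\phi(b,x)=1$ at every neighbor $x\notin\Sigma$, so there are at most $k$ such neighbors.

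**Lemma 11.** *If $I\subseteq V$ satisfies $|X_D\cap I|\ge k/(2\ell)$ and $\phi(\partial I,I)\le2kr\ell^9$, then*
$$|Y\cap I|\cdot\min\Big\{1,\frac k{|\Sigma\cap I|}\Big\}\ge\frac D{8\ell}.$$
*In particular, $D\le8\ell Z$ for every type that occurs.*

*Proof.* If $D=k$, the left side is $\min\{|I|,k\}\ge k/(2\ell)$. Otherwise put $z=|\Sigma\cap I|\ge k/(2\ell)=r\ell^{10}/2$. Then
$$Dz/2\le\phi(V,\Sigma\cap I)\le k|Y\cap I|+2kr\ell^9\le k|Y\cap I|+Dz/4.$$
So $|Y\cap I|\ge Dz/(4k)$, which gives the bound. For the last claim, take $I=V$. ∎

### B.3 Packing or separating at one scale

For $T\subseteq V$, an *$s$-block* of $T$ is a pair $(Q,R)$ with $Q\subseteq T\cap R$, $|Q|=s$, and $G[R]$ connected.

**Lemma 12.** *Let $T\subseteq V$, and let $s$ be a power of two with $2\le s\le n$. There are weights $\omega\ge0$ on the $s$-blocks of $T$, a set $K\subseteq T$, and an $r\ell^8$-split $(S,\mathcal C)$ with the following properties.*

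*(a) For $a\in T$, the blocks with $a\in Q$ have total weight at most $1$, and exactly $1$ if $a\notin K$.*

*(b) For $x\in V$, the blocks with $x\in R\setminus Q$ have total weight at most $1/r$.*

*(c) We have $|S|\le2\ell r|T|/s$. Each region contains at most $\ell^3s$ nodes of $K$, and at most $2|T|/\ell^2$ nodes of $K$ lie in no region.*

*Proof.* **(i) Duality.** Maximize $s\sum\omega$ subject to the upper bounds in (a) and (b). The optimum is at most $|T|$. An optimal dual solution $\alpha,y\ge0$ therefore satisfies
$$\alpha(T)+y(V)/r\le|T|,\qquad\alpha(Q)+y(R\setminus Q)\ge s\quad\text{for every block}.$$
Put $K=\{a\in T:\alpha(a)=0\}$. Complementary slackness gives (a).

Now reset $y$ to zero on $K$, and call $y(R)$ the *price* of $R$. Every connected set containing at least $s$ nodes of $K$ has price at least $s$. To see this, delete leaves of a spanning tree until exactly $s$ nodes of $K$ remain, and use the dual constraint of the resulting block.

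**(ii) Groups.** Call $Q\subseteq K$ *cheap* if $|Q|=2^i\le s$ and $Q$ lies in a connected set of price at most $i2^i/\ell$. Singletons are cheap, and no set of size $s$ is cheap. Partition $K$ into as few cheap sets as possible, and call these *groups*.

Let $\delta_Q(x)$ be the least price of a path from $Q$ to $x$, not counting $x$ itself. Say that $x$ is *near* $Q$ if $\delta_Q(x)\le|Q|/(2\ell)$.

Suppose $x$ is near $2^p$ groups of size $m=2^i$, where $p\ge1$ and $2^pm\le s$. Their union lies in a connected set of price at most $2^pm(i+\frac12)/\ell+y(x)$. By minimality of the partition, the union is not cheap. Hence
$$y(x)>2^pm/(2\ell).\tag{5}$$

Let $S=\{y>s/(2\ell)\}$. It has the required size, since $y(V)\le r|T|$. By (5), a node $x\notin S$ is near fewer than $s/m$ groups of size $m$. If it is near $z\ge2$ of them, rounding $z$ down to a power of two in (5) gives $zm\le4\ell y(x)$.

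**(iii) Balls.** For each group, draw $\rho_Q$ uniformly from $[0,|Q|/(2\ell)]$ and put
$$A_Q=\{x:\delta_Q(x)+y(x)\le\rho_Q\}\supseteq Q.$$
By (5) with $p=1$, balls of groups of equal size are disjoint.

If $x\in\partial A_Q$, then $\delta_Q(x)\le\rho_Q<\delta_Q(x)+y(x)$. This requires that $x$ be near $Q$, and it has probability at most $2\ell y(x)/|Q|$. It also shows that $\partial A_Q$ never meets $K$. Together with (ii), for each size $m$ and each $x\notin S$,
$$\sum_{|Q|=m}m\,\Pr[x\in\partial A_Q]\le4\ell y(x).$$
There are at most $\ell$ sizes, so we can fix the radii such that
$$\sum_Q|Q|\,|\partial A_Q\setminus S|\le4\ell^2r|T|.\tag{6}$$

**(iv) Regions.** Discard each group with $|A_Q\cap K|>\ell^3|Q|$. By disjointness within each size, the discarded groups have at most $|T|/\ell^2$ members in total. For each remaining group, put
$$C_Q=A_Q\setminus\bigcup_{Q'}\big(A_{Q'}\cup\partial A_{Q'}\big),$$
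where $Q'$ ranges over the larger remaining groups. These sets are disjoint. A member of a remaining group lies in $C_Q$ for the largest remaining $Q$ whose ball contains it.

A node of $\partial C_Q$ lies in $\partial A_Q$, or in $A_Q\cap\partial A_{Q'}$ for some larger $Q'$. The groups smaller than $Q'$ whose balls contain a given node have distinct sizes, which sum to less than $|Q'|$. So replacing the balls by the sets $C_Q$ at most doubles the bound (6). Hence
$$\sum_Q|C_Q\cap K|\,|\partial C_Q\setminus S|\le8\ell^5r|T|.$$
Keep the nonempty $C_Q$ that have at most $r\ell^8$ leaks. This loses at most $8|T|/\ell^3$ further nodes of $K$, and proves (c). ∎

For each $T$ and $s=2^j$, fix one output $\omega_{T,j}$, $K_{T,j}$, $(S_{T,j},\mathcal C_{T,j})$ of this lemma.

### B.4 Failed scales yield a plan

A set $T$ of nodes of type $D$ is *thin* if $\phi(T,x)\le\ell^2$ for all $x\in X_D$.

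**Lemma 13.** *Let $T$ be thin of type $D$. Let $J,\beta\ge1$ be integers with $2^J\le n$ and $|T|\ge2^{J-3}$. If at least $|T|/8$ nodes lie in at least $\beta$ of the sets $K_{T,1},\dots,K_{T,J}$, then $D2^\beta\le\ell^7Z$.*

*Proof.* Omit the subscript $T$. Put $\hat S_j=S_j\cup\dots\cup S_J$, so that $|\hat S_j|\le4\ell r|T|2^{-j}$. For $a\in K_j$, let $C_j(a)$ be the region of $\mathcal C_j$ containing $a$, if there is one.

**(i) Typical nodes.** Call $a\in T$ *typical* if it satisfies the following conditions.

1. $C_j(a)$ exists whenever $a\in K_j$.
2. $|\hat S_i\cap C_j(a)|\le r\ell^82^{j-i}$ whenever $C_j(a)$ exists and $i<j$.
3. $\phi(\hat S_j,C_j(a))\le kr\ell^8$ whenever $C_j(a)$ exists.
4. $\phi(a,X_D\cap\hat S_1)\le r\ell^8$.

At most $2|T|/\ell$ nodes violate condition 1. For fixed $i$ and $j$, the left sides of conditions 2, 3 and 4 sum over $a$ to at most
$$\ell^32^j|\hat S_i|,\qquad\ell^32^jk|\hat S_j|,\qquad\ell^2|\hat S_1|,$$
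respectively. By Markov's inequality and a union bound, these conditions exclude at most $4|T|/\ell^2$, $4|T|/\ell^3$ and $2|T|/\ell^5$ nodes. So fewer than $|T|/16$ nodes are atypical.

**(ii) Representatives.** At least $|T|/16$ typical nodes $a$ have scales $j_1>\dots>j_\beta$, depending on $a$, with $a\in K_{j_1}\cap\dots\cap K_{j_\beta}$. At least $|T|/(16\ell)$ of them share the same last scale $j_\beta=j$. These nodes occupy at least $|T|/(16\ell^42^j)$ regions of $\mathcal C_j$. Choose one of them in each occupied region, and put
$$I(a)=C_{j_1}(a)\cap\dots\cap C_{j_\beta}(a).$$
The sets $I(a)$ are disjoint and satisfy $|\partial I(a)\setminus\hat S_j|\le r\ell^9$.

They also satisfy the hypotheses of Lemma 11. Condition 3 gives $\phi(\partial I(a),I(a))\le kr\ell^8+kr\ell^9$. Condition 4 gives
$$|X_D\cap I(a)|\ge\phi(a,X_D\cap I(a))\ge k/\ell-r\ell^8-r\ell^9\ge k/(2\ell).$$

**(iii) The plan.** List the splits $(\hat S_J,\mathcal C_J),\dots,(\hat S_{j+1},\mathcal C_{j+1})$. Then add the split with gate $\hat S_j$ and regions $I(a)$, and finally the base split of type $D$. These are at most $\ell$ $k$-splits.

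Each $b\in Y\cap I(a)$ has the trail
$$C_{j_1}(a),\ \dots,\ C_{j_{\beta-1}}(a),\ I(a),\ \{b\}.$$
Its first factor is at least $2^{j_1-3}/|T|$. By condition 2, its $i$th factor is at least $2^{j_i-j_{i-1}+1}$ for $2\le i\le\beta$. The first $\beta$ factors thus multiply to at least $2^{j+\beta-4}/|T|$. By Lemma 11, the last factors sum over $b$ to at least $D/(8\ell)$. Therefore
$$Z\ge\frac{|T|}{16\ell^42^j}\cdot\frac{2^{j+\beta-4}}{|T|}\cdot\frac D{8\ell}=\frac{D2^\beta}{2048\,\ell^5}\ge\frac{D2^\beta}{\ell^7}.\qquad∎$$

### B.5 Successful scales yield an overlay

**Lemma 14.** *Let $U$ be a nonempty set of nodes of type $D$. There is a safe overlay serving a set $U'\subseteq U$ with $|U'|\ge|U|/3$. Its ground conductances vanish outside $U'$, are at most $1$, and sum to at most $4\ell^{14}Z$.*

*Proof.* Put $N=|U|$ and $J=\lfloor\log_2(N/D)\rfloor$. The *scales* are $1,\dots,J$, and there are none if $J\le0$.

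**(i) Random classes.** Color the nodes of $U$ independently and uniformly with $D$ colors. For a color class $T$ and $x\in X_D$, the sum $\phi(T,x)$ has independent terms in $[0,1]$ and mean at most $1$. It therefore exceeds $\ell^2$ with probability at most $e^{e-1-\ell^2}$. There are at most $nD\le2n^2$ such sums, so all classes are thin with probability at least $1/2$. Condition on this event. Two distinct nodes then share a color with probability at most $2/D$.

For each scale, put $\omega_j=\mathbb E\sum_T\omega_{T,j}$, where the sum is over the color classes. For each block $(Q,R)$ and each unordered pair of distinct $a,b\in Q$, choose an $a$–$b$ path in $G[R]$ and give it weight $2^{-j}\omega_j(Q,R)$. Call these the *$j$-paths*. Let $P_j(a,b)$ be the total weight of those with ends $a,b$, and put $P_j(a,a)=0$. By Lemma 12(a),
$$P_j(a,b)\le\frac2{D2^j}.\tag{7}$$
For $a\ne x$, let $\pi_j(a,x)$ be the total weight of the $j$-paths that have an end at $a$ and contain $x$. Separate the cases $x\in Q$ and $x\in R\setminus Q$. Lemma 12(a,b) and $D\ge r$ give
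$$\pi_j(a,x)\le\frac2D+\frac1r\le\frac3r,\qquad\sum_{a\ne x}\pi_j(a,x)\le2^j\Big(1+\frac Dr\Big)\le\frac{2D2^j}r.\tag{8}$$

**(ii) Counting bad scales.** Call $j$ *good* for $a$ if the blocks with $a\in Q$ have $\omega_j$-weight at least $\ell^{-2}$, and *bad* otherwise. Let $\beta\ge0$ be the largest integer such that at least half of $U$ have at least $\beta$ bad scales. We claim that
$$D2^\beta\le\ell^7Z.\tag{9}$$

For $\beta=0$, this follows from Lemma 11. Suppose $\beta\ge1$. By Lemma 12(a), with probability at least $1-1/\ell$, a given node lies in $K_{T,j}$ for all its bad scales $j$, where $T$ is its class. So in some coloring, more than $N/4$ nodes lie in at least $\beta$ of the sets $K_{T,j}$ of their class.

Classes smaller than $2^{J-3}$ contain at most $N/8$ of these nodes. Classes in which they form less than an eighth contain at most $N/8$ of them. Some class is of neither kind, and Lemma 13 gives (9).

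Put $\eta=\ell^{-7}$, $j_0=\lceil\log_2(1/\eta)\rceil$ and $t=\max\{0,J-\beta-j_0\}$. By (9),
$$N2^{-t}\le4D2^\beta/\eta\le4\ell^{14}Z.\tag{10}$$
If $t=0$, give every node of $U$ ground conductance $1$ and use no links. This proves the lemma in that case, so assume $t\ge1$.

**(iii) Pruning.** More than half of $U$ have at most $\beta$ bad scales. Keep only these nodes. For each of them, choose good scales
$$j_0<j(a,0)<\dots<j(a,t-1).$$
Let $U_{ij}$ denote the currently kept nodes with $j(a,i)=j$. While some $a\in U_{ij}$ has $P_j(a,U_{ij})<\eta$, delete $a$ and charge it to $(i,j)$.

Let $A$ be the set charged to $(i,j)$. Counting each pair at its first deleted member gives $P_j(A,A)\le2\eta|A|$. On the other hand, $\sum\omega_j\le N2^{-j}$, and $j$ is good for every node of $A$. By Cauchy–Schwarz,
$$P_j(A,A)=2^{-j}\sum_{(Q,R)}\omega_j(Q,R)\big(|Q\cap A|^2-|Q\cap A|\big)\ge\frac{|A|^2}{\ell^4N}-\eta|A|.$$
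So $|A|\le3N/\ell^3$, and at most $3N/\ell$ nodes are deleted in total. Let $U'$ be the surviving set, so that $|U'|\ge N/3$. From now on, $U_{ij}$ refers to $U'$.

**(iv) The overlay.** For each $(i,j)$, include as a link every $j$-path of positive weight with both ends in $U_{ij}$. Its conductance is $2^{-i}$ times its weight. Call these the links of *layer* $i$. Give each node of $U'$ ground conductance $2^{-t}$. By (10), the ground conductances are as claimed.

**(v) A capacity bound.** Let $\emptyset\ne A\subseteq U_{ij}$ and $m=2^{-i}\min\{|A|,\eta D2^j/4\}$. We show that
$$\operatorname{cap}(A)\ge\frac{\eta m}{2\ell}.\tag{11}$$

Spread mass $m$ uniformly on $A$. At step $h=i,\dots,t-1$, each node sends its mass along its links of layer $h$, in proportion to their conductances. We claim that before step $h$, each node holds at most $2^{-h}$, and each node $a$ holding mass has $j(a,h)\ge j+h-i$.

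This is true for $h=i$. If it is true for $h$, then by (7) and the pruning, a node receives at most
$$m\cdot\frac{2}{\eta D2^{j+h-i}}\le2^{-h-1}.$$
A sender and its recipient have the same $j(\cdot,h)$, and the recipient's next scale, if any, is larger. This proves the claim. After step $t-1$, each node holds at most $2^{-t}$ and sends it to the ground.

Each link or ground connection of conductance $c$ carries at most $c/\eta$ in each direction. The amounts carried sum to at most $\ell m$. Let $\psi\ge1$ on $A$, and give the ground the value $0$. Telescoping and Cauchy–Schwarz give
$$m^2\le\Big(\sum\text{amount}\cdot|\text{difference of }\psi|\Big)^2\le\ell m\cdot\frac2\eta\,\mathcal E(\psi),$$
which is (11).

**(vi) Service and safety.** For $v\in U'$, apply (11) with $A=\{v\}$ and $i=0$. Then $m=1$, so $\operatorname{cap}(\{v\})\ge\eta/(2\ell)\ge\ell^{-9}$.

For arbitrary $A$ and $x$, (8) and (11) show that the links indexed by $(i,j)$ contribute to $\nu_x(A)$ at most
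$$\frac{2^{-i}}r\min\big\{3|A\cap U_{ij}|,\,2D2^j\big\}\le\frac{16\ell}{\eta^2r}\operatorname{cap}(A\cap U_{ij})\le\frac{16\ell^{15}}r\operatorname{cap}(A).$$
There are at most $\ell^2$ pairs $(i,j)$, so the overlay is safe. ∎

### B.6 Proof of Theorem 5

Give ground conductance $1$ to each of the at most $Z$ nodes of degree less than $k$. For each type, apply Lemma 14 to the set of nodes of that type, remove $U'$, and repeat. There are at most $\ell$ types and at most $2\ell$ repetitions for each.

The sum of all these overlays is safe and serves every node. It has $\Gamma\le n$ and $\Gamma\le Z+8\ell^{16}Z$. Lemma 10 gives
$$e^\varepsilon\le36\,\ell^{25}Z\,\frac\kappa{\kappa-f}\le\ell^{26}Z\,\frac{\kappa}{\kappa-f}.\qquad∎$$

## C Consequences: remaining proofs

### C.1 Proof of Corollary 6

Put $z_i=\ln Z_{2^i}(G)$ for $i\ge0$, and $z_i=0$ for $i<0$. This sequence is nondecreasing and lies in $[0,\ln n]$. By Theorems 4 and 5, there is $p=O(\log\ell)$ such that, whenever $2^i\le\kappa/2$,
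$$|\varepsilon^*(G,2^i)-z_i|\le z_{i+p}-z_{i-p}+O(\log\ell).$$
Summed over $i$, the differences telescope to at most $2p\ln n$. ∎

### C.2 Proof of Corollary 7

Regularity is immediate. After deleting fewer than $d$ nodes, some copy of the tree is intact. Every surviving leaf is in that copy or adjacent to it. Every other surviving node has $d$ paths to leaves of its own copy that share only their starting node, and one of these paths survives. So the graph is $d$-connected.

Put $k=\lfloor f/(4\ell^3)\rfloor\ge f/(8\ell^3)$. For $i=0,\dots,h-1$, take the split whose gate consists of all copies of the nodes of depth $i$. It has one region for each tree node of depth $i+1$, consisting of all copies of that node's subtree. Finish with the trivial split. This plan has $h+1\le\ell$ splits.

Each of the $d^2(d-1)^{h-1}$ copies of leaves has a trail with $h+1$ factors equal to $k/d$. Hence $Z_k\ge(k/2)^{h+1}$. Since $n\le2d^{h+1}$, Theorem 4 gives the claim. ∎

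### C.3 Proof of Proposition 8

Write $\theta=\theta_m(G)$. An $m$-split followed by the trivial split is a plan of value at least
$$\frac m{|S|+m}\sum_{C\in\mathcal C}\min\{|C|,m\}.$$
Together with $Z_m\ge m$, this proves the first claim.

For the second, fix a plan of $k$-splits. A *prefix* is an initial segment $C_1,\dots,C_j$ of a trail. Its weight is the product of the first $j$ factors, and its *core* is $C_0\cap\dots\cap C_j$. Call it *large* if $j=0$ or its core has at least $m/2$ nodes.

For each region $C$ of each split, let $W(C)$ be the largest weight of a nonempty large prefix ending there, or $0$ if there is none. Let $\rho(x)$ be the largest value of $W\cdot\min\{1,k/|S_i\cap C|\}$ over large prefixes of weight $W$ ending at $C$, and indices $i$ with $x\in S_i\cap C$. Here the empty prefix ends at $V$, and $\rho(x)=0$ if there is no such choice. Then
$$\rho(V)\le\ell k\Big(1+\sum_CW(C)\Big).\tag{12}$$

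Consider a prefix of weight $W$ whose proper prefixes are all large. For a boundary node $x$ of its core, let $p$ be least with $x\notin C_p$. Either $x$ is a leak of $C_p$, or $x\in S_{i_p}\cap C_{p-1}$ and so $\rho(x)\ge W$. Thus the core has at most $\ell k\le m/2$ boundary nodes outside $\{\rho\ge W\}$.

Fix $i$ and $\tau\in(0,1]$. For each $C\in\mathcal C_i$ with $W(C)\ge\tau$, take the core of a prefix attaining $W(C)$. These cores form an $m$-split with gate $\{\rho\ge\tau\}$. Apply the definition of $\theta$ and integrate over $\tau$ to get
$$\frac m2\sum_{C\in\mathcal C_i}W(C)\le\theta\,(\rho(V)+m).$$
With (12) and $m\ge4\ell^2\theta k$, this gives $\rho(V)\le m/2+(\rho(V)+m)/2$. So $\rho(V)\le2m$.

Finally, let $w(v)>0$, and consider the first prefix of a best trail to $v$ that is not large. Every neighbor of $v$ lies in its core or on the boundary of its core. So $v$ has at most $m$ neighbors outside $\{\rho\ge w(v)\}$. The singletons with $w(v)\ge\tau$ therefore form an $m$-split with gate $\{\rho\ge\tau\}$. Integrating again gives $w(V)\le\theta(\rho(V)+m)\le3\theta m$. ∎

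### C.4 Proof of Corollary 9

We first show that $\theta_m(G)\le3$ for $m\le d/100$. Fix an $m$-split $(S,\mathcal C)$.

**(i) Small regions.** A node in a region of size at most $d/4$ has at least $d/2$ neighbors in $S$. These regions therefore contain at most $2|S|$ nodes in total.

**(ii) A random tree.** Starting from one node, repeatedly choose a node at distance exactly $3$ from the chosen set, until every node is within distance $2$ of it. The chosen nodes have disjoint closed neighborhoods, so there are at most $n/d$ of them. They lie in a tree with at most $3n/d$ nodes.

Mark each node of $G$ independently with probability $8/d$, and attach the marked nodes to the tree by paths of length at most $2$. Then apply a uniformly random automorphism. The expected size of the tree is at most $19n/d$. By transitivity, each node belongs to it with probability at most $19/d$ and has expected tree degree at most $38/d$.

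**(iii) Large regions.** Let $M$ be the number of regions with more than $d/4$ nodes, and suppose $M\ge2$. Fix two of them, $C$ and $C'$. With probability at least $1-2e^{-2}-19m/d>1/2$, the tree meets both and avoids the leaks of $C$. It then has an edge from $C$ to $S$. Summing over $C$ gives $M/2\le38|S|/d$, so $Mm\le|S|$. If instead $M\le1$, then $Mm\le m$. Together with (i), this gives $\theta_m(G)\le3$.

**(iv) Conclusion.** Take $k=f\ell^{31}$ and $m=12\ell^2k\le d/100$. Proposition 8 gives $Z_k\le108\ell^{33}f$. A connected vertex-transitive graph of degree $d$ has $\kappa\ge2(d+1)/3$ [11, Theorem 3.4.2], so $\kappa\ge2f$. Theorem 5 now gives $e^{\varepsilon^*(G,f)}\le216\,\ell^{59}f\le\ell^{61}f$. ∎
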